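# Necessary and Sufficient Switching Conditions for Invariance-like Results in Nonautonomous Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the state-dependent switching signals under which a common locally Lipschitz non-strict Lyapunov function yields the LaSalle-Yoshizawa conclusions for Filippov and Krasovskii solutions. The subsystems are countably many and are locally bounded, uniformly in time and in the index. The known theorem requires that only finitely many of them be active near each point. For Borel signals, the local conclusion is shown to hold for all such subsystems and Lyapunov functions if and only if every Lipschitz curve spends zero time, away from the origin, in the set where the active indices accumulate. The global conclusion is characterized by an eventual version of this condition. An exact pointwise test is also obtained for a given time-invariant signal and a given time-invariant, regular, proper Lyapunov function with no critical point other than the origin.

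## I. Introduction

This paper concerns switched nonautonomous systems whose subsystems share a Lyapunov function with a negative semidefinite derivative. Such functions are the usual outcome of adaptive designs. Infinitely many subsystems arise when a gain schedule, a quantizer, or a function approximator uses a partition of the state space that is refined without bound near some set.

For a single system, boundedness and convergence of the dissipation rate follow from the LaSalle-Yoshizawa Theorem [2, Theorem 8.4]. A nonsmooth version is given in [3], using the generalized derivatives of [4] (see also [5]). The closest result to the present one is due to Kamalapurkar, Rosenfeld, Parikh, Teel, and Dixon [1, Theorem 2]. It covers countably many discontinuous subsystems and locally Lipschitz Lyapunov functions, provided the switching signal takes finitely many values near each state. An example in [1] shows that an intermediate set inclusion fails without this restriction, but does not decide whether the theorem needs it.

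Related work reduces the set of directions to be tested [6], treats max-min Lyapunov functions and densely checked inequalities [7], [8], derives uniform stability from limiting systems [9], and characterizes monotonicity along the solutions of a given inclusion [10]. To the best of the author's knowledge, the signals for which [1, Theorem 2] is valid have not been identified.

In this paper, local finiteness is replaced by conditions that cannot be weakened. The contributions, under the boundedness and measurability hypotheses of [1], are as follows.

1. The local and the global conclusions are each characterized by the time that curves can spend in the set where the indices accumulate (Theorem 3). Necessity is proved with time-varying subsystems and Lyapunov functions and, for Krasovskii solutions, requires a Borel signal.
2. For given subsystems and a given Lyapunov function, only a subset of the accumulation set has to be examined (Theorem 2). This subset is empty for continuously differentiable Lyapunov functions.
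3. For a time-invariant signal and a time-invariant, regular, proper Lyapunov function with no nonzero critical point, the global conclusion is characterized by a test on the normals to the sublevel sets (Theorem 4).

Sections II and III fix the notation and the problem. Sections IV and V develop the tools used in Section VI, which contains the main result. Section VII treats time-invariant Lyapunov functions, Section VIII gives design examples, and Section IX concludes. The constructions that prove necessity are in the appendix.

## II. Notation

Lebesgue measure is denoted by $\mu$, the open Euclidean ball by $\mathrm B(x,r)$, and concatenation of vectors by $[a;b]$. For a locally Lipschitz function $U$ of $(x,t)$ with Clarke gradient $\partial U$, let
$$\mathrm DU(x,t;q):=\max_{p\in\partial U(x,t)}p^\top[q;1].$$
This quantity is upper semicontinuous, convex in $q$, and subadditive in $U$. It equals the essential upper limit of $\nabla U^\top[q;1]$ at $(x,t)$ [11, Ch. 2]. Regularity is meant in the sense of [11, Definition 2.3.4]. For time-invariant functions, the time argument is dropped.

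The two solution concepts are treated together. A subset of $\mathbb R^n$ is *negligible* if it is empty (Krasovskii case) or Lebesgue null (Filippov case). The phrase "essentially all" and the symbol $\operatorname{ess\,sup}$ refer to this convention. "Almost all" always refers to Lebesgue measure.

## III. Switched systems and differential inclusions

Let $\Sigma\subseteq\mathbb N$, let $\rho:\mathbb R^n\times\mathbb R_{\ge t_0}\to\Sigma$, and consider
$$\dot x=f(x,t):=f_{\rho(x,t)}(x,t).\tag{1}$$
As in [1], every family $\{f_\sigma\}_{\sigma\in\Sigma}$ is assumed to be bounded on compact sets of states, uniformly in $t$ and $\sigma$. The functions $f_\sigma$ and $\rho$ are Lebesgue measurable in $t$. In the Filippov case they are jointly measurable, and essential bounds suffice.

The regularization of a function $g$ is
$$\mathrm K[g](x,t):=\bigcap_{\delta>0}\ \bigcap_{N\text{ negligible}}\overline{\operatorname{co}}\;g(\mathrm B(x,\delta)\setminus N,t).$$
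Let $F:=\mathrm K[f]$ and $F_\sigma:=\mathrm K[f_\sigma]$. A *solution* of (1) is a maximal solution of $\dot x\in F(x,t)$ starting at time $t_0$. Local solutions exist through every point [12, §7].

The following standard properties are used.

- (R1) $\max_{q\in\mathrm K[g](x,t)}\ell^\top q=\lim_{\delta\downarrow0}\operatorname{ess\,sup}_{y\in\mathrm B(x,\delta)}\ell^\top g(y,t)$ for every $\ell\in\mathbb R^n$.
- (R2) $g(y,t)\in\mathrm K[g](y,t)$ for essentially all $y$.
- (R3) If $g(\cdot,t)=q$ on a non-negligible subset of every neighborhood of $x$, then $q\in\mathrm K[g](x,t)$.

In the Filippov case, these hold whenever $g(\cdot,t)$ is measurable. Indeed, $N$ can then be fixed as the union of all null sets $B\cap g(\cdot,t)^{-1}(B')$ with $B,B'$ rational balls.

**Definition 1** ([1, Definition 2]). Let $\mathcal D$ be an open connected neighborhood of the origin and let $\Omega:=\mathcal D\times\mathbb R_{\ge t_0}$. Let $\underline W,\overline W,W$ be continuous on $\mathcal D$, the first two positive definite and the last positive semidefinite. A locally Lipschitz $V:\Omega\to\mathbb R$ is a *common non-strict Lyapunov function* if
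$$\underline W(x)\le V(x,t)\le\overline W(x)\quad\text{on }\Omega,\tag{2}$$
and if, for all $t$ outside a null set,
$$\mathrm DV(x,t;q)\le-W(x)\quad\forall x\in\mathcal D,\ \sigma\in\Sigma,\ q\in F_\sigma(x,t).\tag{3}$$
It is *proper* if $\mathcal D=\mathbb R^n$ and $\underline W$ has compact sublevel sets.

The *global conclusion* is that every solution of (1) is complete and bounded and satisfies $W(x(t))\to0$. The *local conclusion* is the same assertion for the solutions with $\|x(t_0)\|\le r$ and $\overline W(x(t_0))\le c$, whenever $\overline{\mathrm B}(0,r)\subset\mathcal D$ and $0<c<\min_{\|x\|=r}\underline W(x)$.

**Assumption 1** ([1]). For every $(x,t)$, the function $\rho(\cdot,t)$ takes finitely many values on some neighborhood of $x$.

Under Assumption 1, [1, Theorem 2] gives the local conclusion, and gives the global one if $V$ is proper. The objective is to find the exact replacement for this assumption, which is not imposed below.

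## IV. Switching and regularization

**Definition 2.** For $k\in\mathbb N$, let
$$U_k(x,t):=\{y\in\mathrm B(x,1/k)\mid\rho(y,t)\ge k\}.$$
The *accumulation set* $Z$ of $\rho$ consists of the points $(x,t)$ at which $U_k(x,t)$ is non-negligible for every $k$.

Given a set-valued map $A$, an element $a\in A(x,t)$ is *persistent* if, for every $\varepsilon>0$, there is a $k$ such that $\operatorname{dist}(a,A(y,t))<\varepsilon$ for essentially all $y\in U_k(x,t)$.

The sets $U_k$ decrease with $k$. Outside $Z$, every element is persistent. Assumption 1 implies $Z=\emptyset$.

On $Z$, the set $F$ need not lie in the closed convex hull of the sets $F_\sigma$ [1, Example 1]. The next proposition therefore transfers (3) one gradient at a time.

**Proposition 1.** Let $V$ be a common non-strict Lyapunov function. For almost all $t$ and all $x\in\mathcal D$, the inequality
$$\max_{q\in F(x,t)}p^\top[q;1]\le-W(x)\tag{4}$$
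holds for every persistent $p\in\partial V(x,t)$. If $\{f_\sigma(\cdot,t)\}$ is equicontinuous at $x$, it holds for every $p\in\partial V(x,t)$.

*Proof.* A finite maximum commutes with the limit in (R1). Hence, for every $\ell$ and $k$,
$$\max_{q\in F(x,t)}\ell^\top q\le\max\Big\{\max_{\sigma<k}\max_{q\in F_\sigma(x,t)}\ell^\top q,\ \lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{y\in U_k(x,t)\cap\mathrm B(x,\delta)}\ell^\top f(y,t)\Big\}.\tag{5}$$
Let $p$ be persistent and let $k$ correspond to $\varepsilon$. Let $M$ bound $\|f\|$ near $x$. Since $\Sigma$ is countable, (R2) gives $f(y,t)\in F_{\rho(y,t)}(y,t)$ for essentially all $y$. For essentially all $y\in U_k(x,t)$ near $x$, applying (3) to an element of $\partial V(y,t)$ within $\varepsilon$ of $p$ gives
$$p^\top[f(y,t);1]\le-W(y)+\varepsilon(M+1).$$
The indices $\sigma<k$ are covered by (3) at $x$. Inequality (5), with $\ell$ the spatial part of $p$, yields (4) as $\varepsilon\downarrow0$.

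In the equicontinuous case, $F_\sigma(x,t)=\{f_\sigma(x,t)\}$ for all $\sigma$. Thus $p^\top[f(y,t);1]\le-W(x)+o(1)$ as $y\to x$, and (R1) applies. ∎

Some restriction is needed even for Lipschitz, exponentially stable subsystems. The example below uses sliding along a ridge of $V$, a mechanism that also appears in [1, Example 2] and [8, Example 2].

**Example 1.** Let $V(x)=|x_1|+|x_2|$, let $s_\sigma:=\max(-1,\min(1,\sigma x_2))$, and let
$$f_\sigma(x)=\big[-x_1+2x_1s_\sigma^2;\ -x_2-2|x_1|s_\sigma\big],\qquad\sigma\in\mathbb N.$$
The $i$th component vanishes when $x_i=0$. Therefore
$$\mathrm DV(x;f_\sigma(x))=-V(x)-2|x_1|(|s_\sigma|-s_\sigma^2)\le-V(x).$$
Let $\rho(x)=\lceil1/|x_2|\rceil$ for $x_2\ne0$, and $\rho(x)=1$ otherwise. Then $s_{\rho(x)}=\operatorname{sgn}x_2$, so every Filippov solution satisfies $\dot x_1=x_1$. All those with $x_1(t_0)\ne0$ are unbounded.

## V. Non-strict Lyapunov functions with exceptional sets

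A *motion* is a locally absolutely continuous curve $\gamma:[t_0,T)\to\mathbb R^n$ with two properties:

- $\dot\gamma$ is essentially bounded on $\{t\mid\|\gamma(t)\|\le R\}$ for every $R$;
- either $T=\infty$, or $\|\gamma(t)\|\to\infty$ as $t\to T$.

Every solution of (1) is a motion. The first property follows from the bound on $f$. If the second failed, the solution would have a limit at $T<\infty$ and could be continued.

**Definition 3.** For $S\subseteq\mathbb R^n\times\mathbb R_{\ge t_0}$, a motion $\gamma$, and $\varepsilon>0$, let
$$I_\varepsilon(\gamma,S):=\{t\mid(\gamma(t),t)\in S,\ \|\gamma(t)\|\ge\varepsilon\}.$$
The set $S$ is *thin* if $I_\varepsilon(\gamma,S)$ is null for all $\gamma$ and $\varepsilon$. It is *eventually thin* if, for all $\gamma$ and $\varepsilon$, there is a $\tau<T$ such that $I_\varepsilon(\gamma,S)\cap[\tau,T)$ is null.

Equivalently, $S$ is thin if every Lipschitz arc spends zero time in $S\setminus\{x=0\}$. An eventually thin set can be much larger. For instance, the union of a thin set with $\{\|x\|\le r(t)\}$ is eventually thin whenever $r$ is bounded and tends to zero.

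**Theorem 1.** Let $V$ be locally Lipschitz and satisfy (2), let $W$ be continuous and positive semidefinite, and let $S\subseteq\Omega$. Suppose that, for almost all $t$ and all $x\in\mathcal D\setminus\{0\}$ with $(x,t)\notin S$, inequality (4) holds for every $p\in\partial V(x,t)$. If $V$ is regular, one such $p$ suffices.

If $S$ is thin, the local conclusion holds. If $S$ is eventually thin and $V$ is proper, the global conclusion holds.

*Proof.* Let $x$ be a solution and let $v(t):=V(x(t),t)$. While $x$ remains in $\mathcal D$, the function $v$ is locally Lipschitz and $\dot v\le\mathrm DV(x,t;\dot x)$ almost everywhere. If $V$ is regular, then for almost all $t$, $\dot v=p^\top[\dot x;1]$ for every $p\in\partial V(x,t)$ [5, Lemma 1]. Where $x(t)=0$, the function $v$ has a minimum, so $\dot v=0=-W(0)$ at almost all such times. Hence
$$\dot v(t)\le-W(x(t))\tag{6}$$
for almost all $t$ such that $x(t)=0$ or $(x(t),t)\notin S$.

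Let $S$ be thin. Then (6) holds almost everywhere. Under the initial conditions of the local conclusion, $v\le c$, so $x$ never reaches the sphere $\|x\|=r$. A bounded motion is complete and Lipschitz. Thus $W(x(\cdot))$ is uniformly continuous, and it is integrable by (6). Barbălat's lemma [2, Lemma 8.2] gives $W(x(t))\to0$.

Let $S$ be eventually thin and $V$ proper. Put $m_\varepsilon:=\max_{\|y\|\le\varepsilon}\overline W(y)$. Since $v>m_\varepsilon$ implies $\|x\|>\varepsilon$, the function $\max(v,m_\varepsilon)$ is nonincreasing on some interval $[\tau_\varepsilon,T)$. Taking $\varepsilon=1$ shows that $x$ is bounded, and hence complete and Lipschitz.

If $\liminf_{t\to\infty}\|x(t)\|=0$, then $\limsup v\le m_\varepsilon$ for every $\varepsilon$. In that case $x(t)\to0$, and so $W(x(t))\to0$. Otherwise, $\|x(t)\|$ is eventually bounded away from zero. Then (6) holds for almost all large $t$, and Barbălat's lemma applies again. ∎

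## VI. Invariance-like results for switched systems

Given a family and a common non-strict Lyapunov function $V$, define the *obstruction set* $S_V$ as the set of $(x,t)\in\Omega$ at which both of the following hold:

- the family $\{f_\sigma(\cdot,t)\}$ is not equicontinuous at $x$;
- some element of $\partial V(x,t)$ is not persistent.

If $V$ is regular, the second requirement is replaced by the stronger one that no element is persistent. In either case, $S_V\subseteq Z$.

**Theorem 2.** Let $V$ be a common non-strict Lyapunov function. If $S_V$ is thin, the local conclusion holds. If $S_V$ is eventually thin and $V$ is proper, the global conclusion holds.

*Proof.* By Proposition 1, Theorem 1 applies with $S=S_V$. ∎

The case $Z=\emptyset$ contains [1, Theorem 2]. The next corollary records two elementary cases. The first reflects the familiar robustness of smooth Lyapunov functions under regularization [13].

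**Corollary 1.** If $V$ is continuously differentiable, or if the family is equicontinuous in $x$ at every point, then [1, Theorem 2] holds without Assumption 1.

*Proof.* In both cases, $S_V=\emptyset$. ∎

The main result concerns conditions that involve the switching signal alone.

**Theorem 3.** Let $\rho$ be given. In the Krasovskii case, assume that $\rho$ is Borel measurable.

(a) The local conclusion holds for every family and every common non-strict Lyapunov function if and only if $Z$ is thin.

(b) The global conclusion holds for every family and every proper common non-strict Lyapunov function if and only if $Z$ is eventually thin.

If the condition in (a) or (b) is violated, the corresponding conclusion fails for a family of time-varying subsystems that are smooth in $x$.

*Proof.* Sufficiency follows from Theorem 2 and $S_V\subseteq Z$, and does not use Borel measurability. Necessity is proved in the appendix. ∎

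**Remark 1.** If $\rho$ is time-invariant, constant motions show that both conditions reduce to $Z\subseteq\{x=0\}$. For such signals, local finiteness (up to negligible sets) can be dropped at the origin and nowhere else, unless more is known about $V$ or the subsystems. For time-varying signals, the conditions are far weaker than Assumption 1, as Proposition 2 below shows.

## VII. Comments on time-invariant Lyapunov functions

When $V$ is fixed in advance, a signal that fails the test of Theorem 3 may still be harmless. In this section, $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz, regular, and positive definite. It has compact sublevel sets, and $0\notin\partial V(x)$ for $x\neq0$. Every convex positive definite function qualifies. For $x\ne0$, let
$$\mathcal N(x):=\{p/\|p\|\mid p\in\partial V(x)\}$$
be the set of unit normals to the sublevel set through $x$.

**Theorem 4.** Let $V$ be as above.

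(a) Suppose that at every $(x,t)$ with $x\ne0$, some element of $\mathcal N(x)$ is persistent. Then the global conclusion holds for every family that has $V$ as a common non-strict Lyapunov function.

(b) Suppose that $\rho$ is time-invariant and that no element of $\mathcal N(x^*)$ is persistent for some $x^*\neq0$. Then there are continuous time-invariant subsystems that satisfy (3) with $W$ positive definite and for which $x(t)\equiv x^*$ solves (1).

*Proof.* (a) Let $m(x)$ and $M(x)$ be the least and the greatest norm of an element of $\partial V(x)$. On $\mathbb R^n\setminus\{0\}$, the ratio $m/M$ is positive and lower semicontinuous. It therefore has a continuous minorant $\kappa$ with values in $(0,1]$.

Let $p\in\partial V(x)$ have a persistent direction and let $\varepsilon>0$. For large $k$ and essentially all $y\in U_k(x,t)$, some $p'\in\partial V(y)$ has its direction within $\varepsilon$ of that of $p$, and $\|p'\|\le M(x)+\varepsilon$. By (R2) and (3),
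$$p^\top f(y,t)\le-\frac{\|p\|\,W(y)}{M(x)+\varepsilon}+\varepsilon\|p\|\,\|f(y,t)\|.$$
Inequality (5) now gives $\max_{q\in F(x,t)}p^\top q\le-\kappa(x)W(x)$.

The function $\kappa W$, extended by zero at the origin, is continuous and has the same zeros as $W$. Theorem 1 applies to it with $S=\emptyset$. Since the solutions are bounded, $W(x(t))\to0$.

(b) See the appendix. ∎

**Corollary 2.** Let $V$ be as above and let $\Sigma=\mathbb N$. The global conclusion holds for every signal and every family that has $V$ as a common non-strict Lyapunov function if and only if $\mathcal N(x)$ is a singleton for all $x\ne0$. In particular, a norm has this property if and only if it is differentiable away from the origin.

*Proof.* The map $\mathcal N$ is upper semicontinuous, so a unique normal is persistent for every signal. Theorem 4(a) then applies.

Conversely, suppose that $\mathcal N(x^*)$ is not a singleton. By regularity, $\partial V=\{\nabla V\}$ wherever $V$ is differentiable. By the gradient formula [11, Theorem 2.5.1], there are distinct points of differentiability $y_j\to x^*$ whose normals tend to different limits along odd and even $j$. Choose disjoint balls around the points $y_j$, with radii tending to zero, on which $\mathcal N$ stays within $1/j$ of $\mathcal N(y_j)$. Let $\rho=j$ on the $j$th ball and $\rho=1$ elsewhere. A persistent normal at $x^*$ would equal both limits, so Theorem 4(b) applies.

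For a norm, $p^\top x=V(x)$ on $\partial V(x)$, so subgradients with the same direction coincide. ∎

## VIII. Design examples

**Example 2.** Consider the adaptive loop of [1, Example 3],
$$\dot x=-kx+Y_\rho(x)\tilde\theta+d(t)-\beta\operatorname{sgn}x,\qquad\dot{\tilde\theta}=-Y_\rho(x)^\top x.$$
Here $k>0$, the disturbance $d$ is measurable with $\|d(t)\|_\infty\le\beta$, and the regressors $Y_\sigma$ are continuous and locally bounded, uniformly in $\sigma$. The function $V=\frac12(\|x\|^2+\|\tilde\theta\|^2)$ satisfies (3) with $W=k\|x\|^2$.

By Corollary 1, all solutions are bounded and $x(t)\to0$ for every measurable signal. In particular, the regressors may be scheduled on cells that accumulate on the subspace $x=0$, which Assumption 1 excludes.

The next design perturbs the measurement used by the switching logic. Dither is a classical tool for nonsmooth systems [14]. The estimate needed here is due to Davie [15], and is used in the following form [16, Lemma 3.4].

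*Let $w$ be a standard Brownian motion in $\mathbb R^n$. For all $\varepsilon,N>0$, there is a $\delta>0$ with the following property. If $O\subset\mathbb R^n\times[0,1]$ is open and $\mu(O)<\delta$, then with probability at least $1-\varepsilon$,*
$$\mu\{s\in[0,1]\mid(w(s)+h(s),s)\in O\}\le\varepsilon$$
*for all $1$-Lipschitz functions $h$ bounded by $N$.*

**Proposition 2.** Let $\rho$ be Borel, with $Z$ Lebesgue null in $\mathbb R^{n+1}$, and let $a>0$. Almost surely, the signal $\rho(x+aw(t),t)$ has a thin accumulation set. On this event, both conclusions of [1, Theorem 2] hold for all families and Lyapunov functions at once.

*Proof.* The new accumulation set is $\{(x,t)\mid(x+aw(t),t)\in Z\}$.

Cover a given null set by open sets corresponding to $\varepsilon=2^{-k}$. By the Borel-Cantelli lemma, almost surely, no curve $(w(s)+h(s),s)$ with $h$ $1$-Lipschitz spends positive time in that null set.

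On an interval $[\tau,\tau+\lambda]$, Brownian scaling gives
$$(\gamma+aw)(\tau+\lambda s)=a\sqrt\lambda\,(\tilde w(s)+h(s)),$$
where $\tilde w$ is a standard Brownian motion. If $\gamma$ is $L$-Lipschitz and $\lambda\le a^2/L^2$, then $h$ is $1$-Lipschitz. Apply the preceding statement to the rescaled copies of $Z$ on all intervals with rational endpoints. This proves thinness, and Theorem 2 gives the last assertion. ∎

**Example 3.** In Example 1, $Z=\{x_2=0\}$ is null. Replace $\rho(x)$ by $\rho(x+aw(t))$, with $a>0$ arbitrarily small, and leave the subsystems unchanged. Assumption 1 still fails on a line at every instant. Nevertheless, almost surely, (6) holds with $W=V$ along every solution. Hence $V(x(t))\le e^{-(t-t_0)}V(x(t_0))$.

## IX. Conclusion

The local finiteness hypothesis of [1] has been replaced by thinness of the accumulation set for the local conclusion, and by eventual thinness for the global one. For Borel signals, no weaker condition on the signal alone is sufficient.

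An exact test for a given pair $(\rho,V)$ has been obtained only in the time-invariant setting of Section VII. For a given time-varying or nonregular Lyapunov function, Theorem 2 is a sufficient condition, and an exact test remains open.

## References

[1] R. Kamalapurkar, J. A. Rosenfeld, A. Parikh, A. R. Teel, and W. E. Dixon, "Invariance-like results for nonautonomous switched systems," *IEEE Trans. Autom. Control*, vol. 64, 2019. Numbering follows arXiv:1609.05880.

[2] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[3] N. Fischer, R. Kamalapurkar, and W. E. Dixon, "LaSalle-Yoshizawa corollaries for nonsmooth systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] D. Shevitz and B. Paden, "Lyapunov stability theory of nonsmooth systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[5] A. Bacciotti and F. Ceragioli, "Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

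[6] R. Kamalapurkar, W. E. Dixon, and A. R. Teel, "On reduction of differential inclusions and Lyapunov stability," arXiv:1703.07071.

[7] M. Della Rossa, A. Tanwani, and L. Zaccarian, "Max-min Lyapunov functions for switched systems and related differential inclusions," arXiv:2006.07227.

[8] M. Della Rossa, R. Goebel, A. Tanwani, and L. Zaccarian, "Piecewise structure of Lyapunov functions and densely checked decrease conditions for hybrid systems," arXiv:2012.01097.

[9] J. L. Mancilla-Aguilar and R. A. García, "Uniform asymptotic stability of switched nonlinear time-varying systems and detectability of reduced limiting control systems," arXiv:1711.03839.

[10] M. Maghenem, A. Melis, and R. G. Sanfelice, "Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions," arXiv:2201.13110.

[11] F. H. Clarke, *Optimization and Nonsmooth Analysis*. SIAM, 1990.

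[12] A. F. Filippov, *Differential Equations with Discontinuous Right-Hand Sides*. Kluwer, 1988.

[13] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[14] L. Iannelli, K. H. Johansson, U. T. Jönsson, and F. Vasca, "Averaging of nonsmooth systems using dither," *Automatica*, vol. 42, 2006.

[15] A. M. Davie, "Uniqueness of solutions of stochastic differential equations," *Int. Math. Res. Not.*, 2007.

[16] A. V. Shaposhnikov, "Some remarks on Davie's uniqueness theorem," arXiv:1401.5455.

[17] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, rev. ed. CRC Press, 2015.

[18] G. Alberti, "A Lusin type theorem for gradients," *J. Funct. Anal.*, vol. 100, 1991.

## Appendix

Three lemmas prepare the proof of necessity in Theorem 3. An arc that spends most of its time in $Z$ is used to carry a solution up a unit step of a Lyapunov function, although no subsystem increases that function.

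For a Borel set $A$, the times at which $\{y\mid(y,t)\in A,\ \rho(y,t)\ge k\}$ is non-negligible form a Lebesgue measurable set. This follows from Fubini's theorem in the Filippov case, and from measurability of projections of Borel sets in the Krasovskii case. In particular, the sets $I_\varepsilon(\gamma,Z)$ are measurable.

A *gate* with center $z\ne0$, radius $R:=\|z\|$, and speed $L$ consists of a $C^1$ arc $\xi:[a,b]\to\mathbb R^n$ with $a>t_0$ and a compact set $C\subseteq[a,b]$ such that
$$\|\xi-z\|\le\tfrac R{10},\qquad\|\dot\xi\|\le L,\qquad b-a\le\tfrac R{10},\qquad\mu(C)>\tfrac34(b-a),$$
and $(\xi(t),t)\in Z$ for all $t\in C$.

**Lemma 1.** Let $\gamma$ be a motion and let $J\subseteq(t_0,T)$ be an open interval. Let $E\subseteq J$ be a measurable set of positive measure on which $\gamma\ne0$, $\|\dot\gamma\|\le L-1$, and $(\gamma(t),t)\in Z$. Then there is a gate with speed $L$, center in $\gamma(E)$, and $[a,b]\subset J$.

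*Proof.* On a compact interval, a Lipschitz curve agrees with a $C^1$ curve, together with its derivative, outside a set of arbitrarily small measure [17, §6.6]. Hence there are a $C^1$ curve $\xi$ and a compact set $C_0\subseteq E$ of positive measure on which $\xi=\gamma$ and $\dot\xi=\dot\gamma$. Let $t^*$ be a density point of $C_0$. Take $z=\gamma(t^*)$, a sufficiently short interval $[a,b]$ around $t^*$, and $C=C_0\cap[a,b]$. ∎

**Lemma 2.** For every gate there exist:

- a number $\eta>0$;
- a Lipschitz function $H:\mathbb R^n\times\mathbb R\to[0,1]$ that is independent of $t$ for $t\le a$ and for $t\ge b$;
- Borel functions $\chi_\sigma:\mathbb R^n\times(a,b)\to[0,1]$, $\sigma\in\mathbb N$, that are smooth in the first argument.

They have the following properties.

(i) $H=0$ if $\|x\|\le R/2$, or if $t\le a$ and $\|x\|\le\|\xi(a)\|+\eta/3$. Also, $H=1$ if $\|x\|\ge2R$, or if $t\ge b$ and $\|x\|\ge\|\xi(b)\|-\eta/3$.

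(ii) $\mathrm DH(x,t;-mx)\le0$ whenever $m\ge(6L+12)/R$.

(iii) If $\chi_\sigma(y,t)>0$, then $\|y-\xi(t)\|\le\min(1,R/10)$ and $\mathrm DH(y,t;\dot\xi(t))\le0$.

(iv) For almost all $t\in(a,b)$, every neighborhood of $\xi(t)$ contains a non-negligible set of points $y$ with $\chi_{\rho(y,t)}(y,t)=1$.

*Proof.* The derivative of $H$ is adjusted near the arc by small, fast oscillations, a device familiar from Lusin-type theorems for gradients [18].

*Step 1: shells that contain large indices.* Choose $r_1\le\min(1,R/10)$ so that
$$\Big|\Big(\frac{x}{\|x\|}-\frac{\xi(t)}{\|\xi(t)\|}\Big)^{\!\top}\dot\xi(t)\Big|\le\frac14\quad\text{whenever }\|x-\xi(t)\|\le r_1.\tag{7}$$
Suppose that $r_k$ has been chosen. For $t\in C$, the set of $y$ with $0<\|y-\xi(t)\|\le r_k/2$ and $\rho(y,t)\ge k$ is non-negligible. Indeed, it contains $U_j(\xi(t),t)$ for all large $j$.

A countable union of negligible sets is negligible. Hence $r_{k+1}\le r_k/8$ can be chosen so small that, with $A_k:=\{w\mid2r_{k+1}\le\|w\|\le r_k/2\}$, the set
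$$Y_k(t):=\{y\in\xi(t)+A_k\mid\rho(y,t)\ge k\}$$
is non-negligible for all $t\in C$ outside a set of measure at most $2^{-k}$. By the Borel-Cantelli lemma, for almost all $t\in C$, the set $Y_k(t)$ is non-negligible for all large $k$.

*Step 2: oscillations.* Choose smooth $[0,1]$-valued functions $\varphi_k$ and $\tilde\varphi_k$ supported in $\{r_{k+1}<\|w\|<r_k\}$. Require $\tilde\varphi_k=1$ on $A_k$, and $\varphi_k=1$ on the support of $\tilde\varphi_k$. Choose $\lambda_k\in\frac{2\pi}{b-a}\mathbb N$ with $2/\lambda_k\le r_{k+1}$ and $4\max\|\nabla\varphi_k\|\le\lambda_k$. Set
$$e(w,t):=\sum_k\frac2{\lambda_k}\varphi_k(w)\sin(\lambda_k(t-a)).$$
The supports are disjoint and the series converges uniformly. Thus $e$ is $\frac12$-Lipschitz in $w$ and $2$-Lipschitz in $t$, and it is smooth for $w\neq0$. Moreover, $|e|\le R/10$, and $e=0$ at $t=a$ and $t=b$.

Let $T_k:=\{t\mid\cos(\lambda_k(t-a))\le-3/4\}$. Since $\lambda_k\to\infty$, the proportion of any fixed interval covered by $T_k$ tends to a positive constant that does not depend on the interval. For each $k_0$, the complement of $\bigcup_{k\ge k_0}T_k$ therefore has no density point, and is null. Hence almost every $t$ belongs to infinitely many $T_k$.

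*Step 3: the function $H$.* Let $h(a)=0$, with $\dot h=1$ on $C$ and $\dot h=-3$ on $[a,b]\setminus C$. Then $|h|\le R/10$ and $\eta:=h(b)>0$. For $t\in[a,b]$, let
$$u(x,t):=\|x\|-\|\xi(t)\|+h(t)+e(x-\xi(t),t),$$
and extend $u$ constantly in $t$ outside $[a,b]$. Set $H:=\psi\circ u$, where $\psi$ is smooth and nondecreasing, equals $0$ on $(-\infty,\eta/3]$, and equals $1$ on $[2\eta/3,\infty)$.

Property (i) follows from $|u-(\|x\|-R)|\le3R/10$ and the identities
$$u(x,a)=\|x\|-\|\xi(a)\|,\qquad u(x,b)=\|x\|-\|\xi(b)\|+\eta.$$

Almost everywhere, $x^\top\nabla_xu\ge\|x\|/2$ and $\partial_tu\le3L/2+3$. For $\|x\|\ge R/2$, it follows that
$$\mathrm Du(x,t;-mx)\le-mR/4+3L/2+3.$$
Since $H$ vanishes for $\|x\|\le R/2$, this proves (ii).

*Step 4: the cutoffs.* Fix a smooth $[0,1]$-valued function $\beta$ that is supported in $\mathrm B(0,1)$ and equals $1$ near the origin. Define
$$\chi_\sigma(y,t):=\begin{cases}\beta\big((y-\xi(t))/r_1\big),&t\notin C,\\[2pt]\displaystyle\sum_{k\le\sigma,\ t\in T_k}\tilde\varphi_k(y-\xi(t)),&t\in C.\end{cases}$$
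For almost all $(x,t)$ with $a<t<b$,
$$\nabla u^\top[\dot\xi;1]=\Big(\frac x{\|x\|}-\frac\xi{\|\xi\|}\Big)^{\!\top}\dot\xi+\dot h+2\sum_k\varphi_k(x-\xi)\cos(\lambda_k(t-a)).$$
Since $\dot\xi$ is continuous, $\mathrm Du(y,t;\dot\xi(t))$ is the essential upper limit of this expression at $(y,t)$. Suppose that $\chi_\sigma(y,t)>0$.

- If $t\notin C$, then $\dot h=-3$ near $t$. By (7), the upper limit is at most $\frac14-3+2<0$.
- If $t\in C$, then $\varphi_k(y-\xi(t))=1$ and $t\in T_k$ for some $k$. The upper limit is at most $\frac14+1-\frac32<0$.

Since $\psi'\ge0$, property (iii) follows.

Property (iv) is immediate for $t\notin C$. For almost all $t\in C$, Steps 1 and 2 give infinitely many $k$ for which $t\in T_k$ and $Y_k(t)$ is non-negligible. On such a set $\rho\ge k$, so $\chi_{\rho(y,t)}(y,t)=1$. ∎

Objects associated with the $j$th gate of a sequence carry the index $j$.

**Lemma 3.** Let $V$ be locally Lipschitz and satisfy (2) with $\mathcal D=\mathbb R^n$. Let $W$ be continuous and positive semidefinite. Let $g$ be a smooth vector field with $\mathrm DV(x,t;g(x))\le-W(x)$ for all $x$ and all $t>t_0$.

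Let $\xi$ be a piecewise $C^1$ motion that traverses a locally finite sequence of gates on disjoint intervals $[a_j,b_j]$. Suppose that
$$\mathrm DV(y,t;\dot\xi(t))\le-W(y)\tag{8}$$
holds in the following two situations:

- $t\in(a_j,b_j)$ and $\chi_{j,\sigma}(y,t)>0$ for some $\sigma$;
- $t$ is almost any other time and $\|y-\xi(t)\|\le d(t)$, where $d$ is piecewise constant with values in $(0,1]$.

Then there is a family, smooth in $x$, for which $V$ is a common non-strict Lyapunov function and $\xi$ solves (1).

*Proof.* Let $\chi_\sigma=\chi_{j,\sigma}$ on $(a_j,b_j)$. At the other times at which $\dot\xi$ exists, let $\chi_\sigma(y,t)=\beta((y-\xi(t))/d(t))$. Set
$$f_\sigma(y,t):=\chi_\sigma(y,t)\dot\xi(t)+(1-\chi_\sigma(y,t))g(y),$$
and set $f_\sigma=g$ at all remaining times, including those beyond the domain of $\xi$.

These functions are Borel and are smooth in $y$. Where $\chi_\sigma>0$, one has $\|\xi(t)\|\le\|y\|+1$. Since $\xi$ is a motion, the family is locally bounded, uniformly in $t$ and $\sigma$. Moreover, $F_\sigma=\{f_\sigma\}$, so convexity of $\mathrm DV$ gives (3).

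By Lemma 2(iv) and (R3), $\dot\xi(t)\in F(\xi(t),t)$ almost everywhere. Being a motion, $\xi$ is maximal. ∎

### Proof of necessity in Theorem 3

Three constructions are given. The first proves (a), and the other two prove (b).

**Construction 1: one gate.** If $Z$ is not thin, Lemma 1 provides a gate. Put $c:=R/10$ and
$$V:=\min(\|x\|,c)+H,\qquad W:=0,\qquad g(x):=-\frac{6L+12}{R}\,x.$$
Take $\underline W(x):=\min_tV(x,t)$ and $\overline W(x):=\max_tV(x,t)$. These are continuous and positive definite. By Lemma 2(ii), $\mathrm DV(x,t;g(x))\le0$.

Extend the gate to a motion as follows. On $[t_0,a]$, move radially at constant speed from $\xi(a)/3$ to $\xi(a)$. On $[b,b+1)$, let $\xi(t):=\xi(b)/(b+1-t)$.

By Lemma 2(i), $V$ is constant in a tube around each of the two added pieces. On the gate, (8) follows from Lemma 2(iii). Thus Lemma 3 applies.

The resulting solution satisfies $\|\xi(t_0)\|<R/2$ and $\overline W(\xi(t_0))=c$, whereas $\underline W=c+1$ on the sphere of radius $2R$. It escapes in finite time, so the local conclusion fails. This proves (a).

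Now suppose that $Z$ is not eventually thin. There are a motion $\gamma$ and an $\varepsilon>0$ such that $I:=I_\varepsilon(\gamma,Z)$ has positive measure in every interval $(\tau,T)$. Either the same is true of $I\cap\{\|\gamma\|\le\bar R\}$ for some $\bar R$, or it is true of $I\cap\{\|\gamma\|>\bar R\}$ for every $\bar R$. The second alternative is treated first.

**Construction 2: gates that tend to infinity.** Lemma 1 gives gates with $b_j<a_{j+1}$ and $R_j\to\infty$. After passing to a subsequence, $R_{j+1}\ge5R_j$, and the unit vectors $z_j/R_j$ are within $1/10$ of one another. Put
$$V:=\min(\|x\|,R_1/10)+\sum_jH_j,\qquad W:=0.$$
The sum is locally finite in $x$. Define $\underline W$ and $\overline W$ by replacing each $H_j$ with its minimum and its maximum over $t$, respectively. Since $\underline W(x)\ge j$ for $\|x\|\ge2R_j$, the function $V$ is proper.

The annuli $R_j/2\le\|x\|\le2R_j$ are disjoint, and $H_j$ is locally constant outside the $j$th one. Let $g(x):=-m(x)x$, where $m$ is smooth, positive, and at least $(6L_j+12)/R_j$ on the $j$th annulus. Then $\mathrm DV(x,t;g(x))\le0$.

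Start $\xi$ as in Construction 1. On $[b_j,a_{j+1}]$, join $P:=\xi(b_j)$ to $Q:=\xi(a_{j+1})$ by a segment traversed at constant speed. The choice of subsequence gives
$$P^\top Q\ge0.68\,R_jR_{j+1}>1.21\,R_j^2\ge\|P\|^2,$$
so $\|\xi\|$ increases along the segment. The curve obtained is a motion on $[t_0,\lim a_j)$.

By Lemma 2(i), $V$ is constant in a tube around each connecting segment. Where $\chi_{j,\sigma}>0$, all terms of $V$ except $H_j$ are locally constant, so Lemma 2(iii) gives (8). By Lemma 3, $\xi$ is an unbounded solution.

**Construction 3: gates in a compact set.** Under the first alternative, $T=\infty$, and $\dot\gamma$ is essentially bounded on $I\cap\{\|\gamma\|\le\bar R\}$. Lemma 1 gives gates with a common speed $L$ such that
$$a_1>t_0+1,\qquad a_{j+1}\ge b_j+3,\qquad\varepsilon\le R_j\le\bar R.$$
After passing to a subsequence, there is a $z\neq0$ such that $\|z_j-z\|\le R/20$ for all $j$, where now $R:=\|z\|$. All the gates lie in $\mathrm B(z,R/5)$, and all the cutoffs are supported in $\mathrm B(z,R/3)$.

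Join the gates into one motion, at constant speed on each piece, as follows.

- On $[t_0,a_1]$, rest at $\xi(a_1)$.
- On $[b_j,b_j+1]$, move radially to $5\xi(b_j)$ and back, turning at $b_j+\frac12$.
- On $[b_j+1,b_j+2]$, move along a segment to $\xi(a_{j+1})$, and rest there until $a_{j+1}$.

The curve $\xi$ is Lipschitz, with some constant $L'$, and $\|\xi\|\le6R$.

Let $\alpha_j$ be the continuous function that equals $1$ on $[a_j,b_j]$, vanishes outside $[a_j-1,b_j+1]$, and is affine on the two remaining intervals. The supports of the $\alpha_j$ are disjoint. With $\ell(x):=z^\top x/R$, define
$$V(x,t):=\max\Big(\ell(x),\frac{\|x\|}2\Big)+\big(6R-\ell(\xi(t))\big)\min\Big(1,\frac{2\|x\|}R\Big)+\sum_j\alpha_j(t)H_j(x,t),$$
$$W(x):=\min\big(1,\max(0,\|x\|-2R)\big).$$
By Lemma 2(i), $H_j\le3\|x\|/R$. Hence $\|x\|/2\le V\le(13+3/R)\|x\|$, and $V$ is proper.

If $m\ge(6L+12)/R_j$ for all $j$, then Lemma 2(ii) gives, almost everywhere,
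$$\nabla V^\top[-mx;1]\le\Big(-\frac m2+\frac{2L'+3}R\Big)\|x\|.$$
For large $m$, the right side is at most $-\|x\|\le-W(x)$. Thus $g(x):=-mx$ satisfies the hypothesis of Lemma 3.

The open set $\{\ell(x)>\|x\|/2>R/4\}$ contains $\mathrm B(z,R/3)$ and the range of $\xi$. On this set,
$$V=6R+\ell(x-\xi(t))+\sum_j\alpha_jH_j,$$
and the first two terms have zero derivative in the direction $[\dot\xi;1]$. Inequality (8) is verified in three cases.

- On $(a_j,b_j)$, $\alpha_j=1$, and $W=0$ on the supports of the cutoffs. Lemma 2(iii) applies.
- On $(b_j,b_j+1)$, $H_j=1$ in a tube around $\xi$. There the derivative of $V$ equals $\dot\alpha_j=-1\le-W$.
- At almost all other times, both $\sum_j\alpha_jH_j$ and $W$ vanish in a tube around $\xi$.

By Lemma 3, $\xi$ is a solution. Since $\|\xi(b_j+\frac12)\|\ge4R$, one has $W(\xi(b_j+\frac12))\ge\min(1,2R)$ for all $j$. Therefore $W(\xi(t))\not\to0$, which completes the proof of (b). ∎

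### Proof of Theorem 4(b)

Write $U_k$ for $U_k(x^*,t)$, which does not depend on $t$. Every $U_k$ is non-negligible, since otherwise all normals would be persistent. Call a vector $q$ *available* if there is a $c>0$ such that
$$U_k\cap\{y\mid\mathrm DV(y;q)<-c\}$$
is non-negligible for every $k$.

*Step 1: for every $\nu\in\mathcal N(x^*)$, some available $q$ has $\nu^\top q>0$.* Since $0\notin\partial V(x^*)$, there are a unit vector $d$ and a $c_0>0$ such that $\mathrm DV(y;d)<-c_0$ near $x^*$. Since $\nu$ is not persistent, there is an $\varepsilon\in(0,1]$ such that
$$Y_k:=\{y\in U_k\mid\operatorname{dist}(\nu,\mathcal N(y))\ge\varepsilon\}$$
is non-negligible for all large $k$.

For $y\in Y_k$, the cone generated by $\partial V(y)$ is closed and convex. Its distance from $\nu$ is at least $\varepsilon/2$, because $\|\nu-p/\|p\|\|\le2\|\nu-p\|$ for $p\ne0$. Projection onto this cone gives a unit vector $q_y$ with $\nu^\top q_y\ge\varepsilon/2$ and $\mathrm DV(y;q_y)\le0$. The vector $q_y':=q_y+\varepsilon d/4$ satisfies
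$$\nu^\top q_y'\ge\varepsilon/4,\qquad\mathrm DV(y;q_y')\le-c_0\varepsilon/4.$$
Replace $q_y'$ by the nearest point $q$ of a fixed, sufficiently fine, finite net of $\mathrm B(0,2)$. Since $V$ is Lipschitz near $x^*$, this point satisfies $\nu^\top q>0$ and $\mathrm DV(y;q)<-c_0\varepsilon/8$. The net is finite and the sets $U_k$ decrease, so one of these net points is available.

*Step 2: zero is a convex combination of available vectors.* By compactness, there are available vectors $q_1,\dots,q_m$ such that $\max_ip^\top q_i>0$ for all $p\in\partial V(x^*)$. The minimax theorem gives a convex combination $\bar q$ of them with $p^\top\bar q>0$ for all such $p$.

Then $q_0:=-\bar q$ satisfies $\mathrm DV(x^*;q_0)<0$, and is available by upper semicontinuity. Hence $0\in\operatorname{co}\{q_0,\dots,q_m\}$. Let $c>0$ serve for all these vectors, and let $O_i:=\{y\mid\mathrm DV(y;q_i)<-c\}$, which is an open set.

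*Step 3: the subsystems.* At each $x\ne0$, some unit vector makes $\mathrm DV$ negative throughout a neighborhood of $x$. A partition of unity gives a smooth field $g_0$ on $\mathbb R^n\setminus\{0\}$ with $\|g_0\|\le1$ and $\mathrm DV(x;g_0(x))<0$. Let $g(x):=\|x\|g_0(x)$ and $g(0):=0$. Away from the origin, $-\mathrm DV(x;g(x))$ is positive and lower semicontinuous. It therefore dominates a continuous positive definite function $W$ with $W(x)\le\min(c,\|x\|)$.

Let $i(j)$ be the residue of $j$ modulo $m+1$. Choose closed balls $B_j$, none containing $x^*$, inductively as follows. Take $k\ge j$ with $k>\rho(x^*)$ so large that $\mathrm B(x^*,1/k)$ misses the origin and the earlier balls. The open set $(O_{i(j)}\cap\mathrm B(x^*,1/k))\setminus\{x^*\}$ meets $U_k$ in a non-negligible set. By countability, it contains a closed ball $B_j$ whose concentric half $B_j'$ meets $U_k$ in a non-negligible set.

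Let $\chi_j$ be smooth and $[0,1]$-valued, supported in $B_j$, and equal to $1$ on $B_j'$. Define
$$f_\sigma:=g+\sum_{j\le\sigma}\chi_j\,(q_{i(j)}-g).$$
The balls are disjoint. These fields are therefore continuous and locally bounded, uniformly in $\sigma$, and they satisfy (3) by convexity.

On a non-negligible subset of $B_j'$, one has $\rho\ge j$, and hence $f=q_{i(j)}$. By (R3), $F(x^*)$ contains every $q_i$. Since $F(x^*)$ is convex, it contains $0$, so $x(t)\equiv x^*$ is a solution. ∎
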